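\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{amsthm}
\usepackage{xspace}
\usepackage[algo2e,vlined,linesnumbered,tworuled]{algorithm2e}
\usepackage[english]{babel}

\newcommand{\CICM}{{\textsc{CostIMA}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the $1-1/e$ guarantee\\ for budgeted link recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The links that a social network recommends to its users affect how far their
contents travel. D'Angelo, Severini, and Velaj studied how to spend a budget on
new links leaving a given set of seeds, in order to maximize the influence of the
seeds in the Independent Cascade model. Their main theorem states that enumerating
all sets of $M\geq 3$ links, and completing each one greedily, gives a
$(1-1/e)$-approximation.

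In this paper, we give a short self-contained proof that works for every
$M\geq 2$. We view the objective as a weighted coverage function and start from the
$M$ optimal links that cover the most weight \emph{privately}, that is, with no
overlap with other optimal links. Private parts are disjoint, and this fact alone
pays for the link that the greedy phase cannot afford.
\end{abstract}

\section{Introduction}

When a social network suggests a connection, it also opens a new route for
information. It is therefore natural to judge a set of suggestions by the number
of users that a message is expected to reach once the links are created.

D'Angelo, Severini, and Velaj~\cite{DSV17} formalized this goal as the \emph{Cost
Influence Maximization with Augmentation problem} (\CICM). A set of seeds is given,
each missing edge that leaves a seed has a price, and we must buy edges within a
budget so that the expected spread from the seeds is as large as possible. Their
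algorithm tries every affordable set of $M$ edges and extends it greedily, by gain
per unit of cost. They show that it has approximation factor $1-1/e$ when
$M\geq 3$~\cite[Theorem~10]{DSV17}.

The greedy rule is easy to analyze as long as it can afford all the edges of an
optimal solution. The difficulty lies in the first optimal edge that does not fit,
whose loss must be charged to the $M$ initial edges. We choose the initial edges so
that this charge needs no calculation.

\subsection{Related works}

Kempe et al.~\cite{KKT15} expressed the Independent Cascade model as reachability
in a random graph. Reading influence as coverage has since become standard: see
Borgs et al.~\cite{BBCL14} and, for link recommendation with unit costs, Chen et
al.~\cite{CST24}. The latter also observe that it is $NP$-hard to improve on
$1-1/e$ by any constant, even with unit costs.

The analysis of the greedy rule goes back to Nemhauser et al.~\cite{NWF78} and,
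with costs, to Wolsey~\cite{W82}. Khuller et al.~\cite{KMN99} combined it with the
enumeration of triples for budgeted coverage, and Sviridenko~\cite{S04} extended
their result to monotone submodular functions. These proofs reorder the optimal
solution by successive marginal gains, add the rejected element fictitiously, and
then subtract its contribution. The proof in~\cite{DSV17} follows this plan, after
a separate proof that the objective is submodular.

Feldman et al.~\cite{FNS20} and Kulik et al.~\cite{KSS21} independently showed that
pairs suffice. Kulik et al.\ use a differential comparison argument, and note that
singletons do not suffice. The proof of Feldman et al.~\cite[Lemmas~4--6]{FNS20} is
the simplest that we know of, and the closest to ours. It starts from the most
valuable pair in the optimum, and compares the greedy solution with the optimum
minus its first element that no longer fits. Recently, Jiang et
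al.~\cite{JCZYC26} built on it to obtain the same factor with fewer evaluations of
the objective, by more elaborate algorithms.

\subsection{Our results}

We prove the guarantee of~\cite{DSV17} for the same algorithm, for every $M\geq 2$,
and with zero costs allowed (Theorem~\ref{th:main}). It holds even for the
\emph{increase} in influence due to the new edges. We also prove the
$(1-1/e-\epsilon)$ version in which the influence is estimated by sampling
(Theorem~\ref{th:sampling}). For positive costs, the factor for $M=2$ already
follows from~\cite{FNS20,KSS21} and submodularity. Our contribution is the proof.

The idea is to split what an optimal solution covers into three parts: what the
initial edges cover, what only the first rejected optimal edge covers, and the
rest. The algorithm gets all of the first part, and in addition a $1-1/e$ fraction
of the weight of the third. We give up the second part. It weighs at most half as
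much as the first, so we keep $2/3>1-1/e$ of these two together.

Giving up the rejected edge is the idea of Feldman et al. Our proof is simpler than
theirs in two respects.
\begin{itemize}
\item We select the initial edges by sorting one fixed number per optimal edge, its
private weight. The charging step is then the remark that private parts are
disjoint, for all $M$ at once. This replaces the maximization over pairs and the
chain of submodular inequalities that exploits it, and it needs no reordering by
marginal gains. The loss caused by deleting one element is a familiar quantity
(see, e.g.,~\cite{NWF78}), but we have not seen it used to select the enumerated
set.
\item We state the classical greedy estimate with no reference to the budget: the
greedy solution competes with any cheaper set from which it has rejected nothing.
We normalize by the cost actually spent, as is also done in~\cite{KMN99,JCZYC26}.
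The residual instance, the reduction to a positive gap, and the second case with a
dummy element all disappear.
\end{itemize}
The only outside facts that we use are the live-edge description of the model and,
for sampling, Hoeffding's inequality.

\section{Preliminaries}\label{sec:preliminaries}

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $A\subseteq V$ be a
nonempty set of \emph{seeds}. The \emph{candidate edges} form the set
$N=(A\times V)\setminus E$, and we let $m=|N|$. Each $x\in E\cup N$ has a
propagation probability $p_x\in[0,1]$, and each $x\in N$ has a cost $c_x\in[0,1]$.
For $S\subseteq N$ we write $c(S)=\sum_{x\in S}c_x$.

In the Independent Cascade model, the seeds are active at the start. A node that
becomes active makes one attempt along each outgoing edge $x$, and activates its
head with probability $p_x$, independently of all other attempts. We denote by
$\sigma(A,S)$ the expected final number of active nodes in $(V,E\cup S)$. Given a
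budget $k\geq 0$, a set $S\subseteq N$ is \emph{feasible} if $c(S)\leq k$. The
\CICM problem asks for a feasible set that maximizes $\sigma(A,S)$. We denote an
optimal solution by $S^*$.

Declare each $x\in E\cup N$ \emph{live} independently with probability $p_x$, and
let $X$ be the outcome. Let $R(X,S)$ be the set of nodes reachable from $A$ along
live edges of $E\cup S$. The live-edge description of the model~\cite{KKT15} states
that
\[
 \sigma(A,S)=\sum_X \mathbb{P}[X]\cdot|R(X,S)|.
\]
We work with the increase in influence and with its marginal gains,
\[
 f(S)=\sigma(A,S)-\sigma(A,\emptyset),\qquad \delta(x,S)=f(S\cup\{x\})-f(S).
\]
As in~\cite{DSV17}, we first assume that these values can be computed exactly. We
remove this assumption in Section~\ref{sec:sampling}.

\section{The \CICM problem}

\subsection{Coverage formulation}

An \emph{item} is a pair $(X,v)$ with $v\in V\setminus R(X,\emptyset)$, and its
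\emph{weight} is $\mathbb{P}[X]$. A candidate edge $x$ \emph{covers} the item
$(X,v)$ if $v\in R(X,\{x\})$. A set of edges covers an item if one of its edges
does.

\begin{lemma}\label{lem:coverage}
For every $S\subseteq N$, $f(S)$ is the total weight of the items covered by $S$.
\end{lemma}
\begin{proof}
By definition, $f(S)$ is the total weight of the items $(X,v)$ with $v\in R(X,S)$.
These include all items covered by $S$. Conversely, for such an item take a
shortest live path from $A$ to $v$ in $E\cup S$. Only its first node is a seed, so
only its first edge can lie in $S$. That edge does lie in $S$, since
$v\notin R(X,\emptyset)$, and it covers $(X,v)$.
\end{proof}

In particular $f$ is nondecreasing and, by the union bound, all $S,Z\subseteq N$
satisfy
\begin{equation}\label{eq:union}
 f(Z)-f(S)\leq\sum_{z\in Z\setminus S}\delta(z,S).
\end{equation}

\subsection{Greedy approximation algorithm}

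Algorithm~\ref{alg:main} is Algorithm~4 of~\cite{DSV17} with the greedy subroutine
written out.\footnote{We make explicit that the set $T$ is initialized afresh for
each $Y$, and that $Y$ counts toward the budget. The subroutine in~\cite{DSV17}
also compares its result with a solution obtained by adding a single edge. Such
extra comparisons can only improve the output.}
Ties are broken arbitrarily, and an edge of cost zero has ratio $+\infty$. We call
one execution of the \textbf{while} loop the \emph{run from $Y$}. For fixed $M$,
the algorithm evaluates $f$ at most $O(m^{M+2})$ times.

\begin{algorithm2e}[ht]
\caption{Greedy algorithm with enumeration for \CICM.}
\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A graph $G$ with probabilities and costs, seeds $A$, a budget $k$, an integer $M$}
\Output{A feasible set of candidate edges}
$S_{\mathrm{out}}:=\arg\max\{f(S): S\subseteq N,\ |S|<M,\ c(S)\leq k\}$\;\label{line:small}
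\ForEach{$Y\subseteq N$ with $|Y|=M$ and $c(Y)\leq k$}
{
  $S:=Y$\;
  $T:=N\setminus Y$\;
  \While{$T\neq\emptyset$}
  {
    remove from $T$ an edge $x$ that maximizes $\delta(x,S)/c_x$\;
    \eIf{$c(S)+c_x\leq k$}{$S:=S\cup\{x\}$\;}{\emph{reject} $x$\;}
  }
  \If{$f(S)>f(S_{\mathrm{out}})$}{$S_{\mathrm{out}}:=S$\;}
}
\Return $S_{\mathrm{out}}$\;
\end{algorithm2e}

The next lemma is the classical greedy estimate~\cite{W82,KMN99}, in the form that
we need.

\begin{lemma}\label{lem:greedy}
Let $Y\subseteq Z\subseteq N$. If the run from $Y$ reaches a set $S$ with
$c(S)>c(Z)$ without having rejected any edge of $Z$, then
\[
 f(S)\geq f(Y)+\left(1-\frac1e\right)\bigl(f(Z)-f(Y)\bigr).
\]
\end{lemma}
\begin{proof}
Let $Y=S_0,S_1,\dots,S_\ell=S$ be the successive solutions, with
$S_i=S_{i-1}\cup\{x_i\}$. Put $g_i=f(Z)-f(S_i)$ and $B=c(S\setminus Y)$, so that
$B>c(Z\setminus Y)\geq 0$.

When $x_i$ was chosen, every $z\in Z\setminus S_{i-1}$ was in $T$. Hence
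$c_{x_i}\,\delta(z,S_{i-1})\leq c_z\,\delta(x_i,S_{i-1})$, trivially so if
$c_{x_i}=0$. Summing over $z$ and using~\eqref{eq:union}, we get
\[
 c_{x_i}\,g_{i-1}\leq B\,\delta(x_i,S_{i-1})=B\,(g_{i-1}-g_i).
\]
Thus $g_i\leq(1-t_i)\,g_{i-1}$, where the numbers $t_i=c_{x_i}/B$ are nonnegative
and sum to $1$. Since $0\leq 1-t_i\leq e^{-t_i}$ and $g_0\geq 0$, it follows that
$g_\ell\leq g_0\prod_i(1-t_i)\leq g_0/e$, which is the claim.
\end{proof}

\begin{theorem}\label{th:main}
For every $M\geq 2$, Algorithm~\ref{alg:main} returns a feasible set with
$f(S_{\mathrm{out}})\geq(1-1/e)f(S^*)$. In particular,
$\sigma(A,S_{\mathrm{out}})\geq(1-1/e)\,\sigma(A,S^*)$.
\end{theorem}
\begin{proof}
If $|S^*|<M$, line~\ref{line:small} finds an optimal solution, so let
$|S^*|\geq M$. Call an item \emph{private} to $x\in S^*$ if $x$ is the only edge of
$S^*$ that covers it, and let $\pi(x)$ be the total weight of these items. Let $Y$
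consist of $M$ edges of $S^*$ with the largest values of $\pi$.

If the run from $Y$ rejects no edge of $S^*$, it ends with a superset of $S^*$ and
we are done. Otherwise, let $w\in S^*\setminus Y$ be the first edge of $S^*$ that
it rejects, let $S$ be the solution at that moment, and put $Z=S^*\setminus\{w\}$.
Then $c(S)+c_w>k\geq c(Z)+c_w$, so Lemma~\ref{lem:greedy} applies.

The items covered by $S^*$ split into those covered by $Y$, those private to $w$,
and the rest, of weight $r=f(Z)-f(Y)$. The $M$ edges of $Y$ have disjoint sets of
private items, each of weight at least $\pi(w)$. Hence $f(Y)\geq 2\pi(w)$, and
\[
 f(S_{\mathrm{out}})\;\geq\; f(S)\;\geq\; f(Y)+\left(1-\frac1e\right)r
 \;\geq\;\frac23\bigl(f(Y)+\pi(w)\bigr)+\left(1-\frac1e\right)r
 \;\geq\;\left(1-\frac1e\right)f(S^*).
\]
Adding $\sigma(A,\emptyset)\geq 0$ gives the bound on $\sigma$.
\end{proof}

The same proof applies to any nonnegative monotone submodular function $f$, with
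$\pi(x)=f(S^*)-f(S^*\setminus\{x\})$. Indeed, \eqref{eq:union} still holds, and when
the elements of $Y$ are added one at a time, each $y$ gains at least $\pi(y)$, so
that $f(Y)\geq M\pi(w)$. We thus also recover the general guarantees
of~\cite{S04,FNS20,KSS21} for enumeration followed by greedy completion.

\subsection{Approximate estimation of the influence}\label{sec:sampling}

Computing the influence exactly is $\#P$-hard~\cite{CWW10}. We use the standard
remedy of fixing one collection of samples for the whole execution (see,
e.g.,~\cite{S10}). Draw independent outcomes $X_1,\dots,X_q$ and let
\[
 \hat f(S)=\frac1q\sum_{j=1}^q\bigl(|R(X_j,S)|-|R(X_j,\emptyset)|\bigr).
\]
Each value of $\hat f$ is computed by $O(q)$ graph searches.

\begin{theorem}\label{th:sampling}
Let $M\geq 2$, $\epsilon,\eta\in(0,1)$, and
$q=\lceil 2n^2\epsilon^{-2}\ln(2^{m+1}/\eta)\rceil$. With probability at least
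$1-\eta$, Algorithm~\ref{alg:main} executed with $\hat f$ in place of $f$ returns a
feasible set with $\sigma(A,S_{\mathrm{out}})\geq(1-1/e-\epsilon)\,\sigma(A,S^*)$.
For fixed $M$, its running time is polynomial in the input size, $1/\epsilon$, and
$\ln(1/\eta)$.
\end{theorem}
\begin{proof}
The function $\hat f$ is the coverage function of Lemma~\ref{lem:coverage}, with
each weight $\mathbb{P}[X]$ replaced by the frequency of $X$ in the sample. The
proof of Theorem~\ref{th:main} is valid for any nonnegative weights, so
$\hat f(S_{\mathrm{out}})\geq(1-1/e)\hat f(S^*)$.

Hoeffding's inequality~\cite{H63} states that the average of $q$ independent
variables with values in $[0,n]$ deviates from its mean by more than $t$ with
probability at most $2\exp(-2qt^2/n^2)$. Take $t=\epsilon/2$ and a union bound over
the $2^m$ subsets of $N$. With probability at least $1-\eta$, we have
$|\hat f(S)-f(S)|\leq\epsilon/2$ for all $S$, and therefore
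$f(S_{\mathrm{out}})\geq(1-1/e)f(S^*)-\epsilon$. The guarantee follows by adding
$\sigma(A,\emptyset)$ and using $\sigma(A,S^*)\geq|A|\geq 1$. The running time is
as stated because $m\leq n^2$.
\end{proof}

\section{Conclusion and future research}

We have given a short proof that enumeration followed by greedy completion
approximates \CICM within $1-1/e$, for every $M\geq 2$. The enumeration is analyzed
by a single observation: the $M$ optimal edges of largest private weight cover at
least $M$ times what is lost by deleting any other optimal edge.

It would be interesting to know whether private weights can also shorten the
analysis of the faster algorithms of Jiang et al.~\cite{JCZYC26}, which do not
enumerate all pairs.

\end{document}
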